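\documentclass[11pt]{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\X}{\mathcal X}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\cC}{\mathcal C}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\TV}{\operatorname{TV}}

\title{The Minimax Regret of Kernelized Bandits\\ with Common Random Numbers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Simulators and benchmarks often allow several decisions to be evaluated under one random seed. The optimal regret of kernelized bandits is known for independent noise and for no noise, but not for such common random numbers. We determine it for Mat\'ern objectives, up to logarithmic factors. If the objective has smoothness $\nu$ on $[0,1]^d$, the noise field has smoothness $\alpha$, and each seed serves $m$ evaluations, the minimax regret is
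\[
\widetilde\Theta\Big(T^{\frac{\nu+d-2a}{2\nu+d-2a}}\Big),
\qquad a=\min\{\alpha,\ \nu,\ d/2,\ m-1\}.
\]
Seed reuse thus lowers the effective dimension from $d$ to $d-2a$. We introduce Seed-Corrected Exponential Weights (SC-EW), which attains this rate through a hierarchy of control variates, even when the objective changes adversarially. The lower bound holds for a fixed objective and a learner that may revisit seeds adaptively. For a fixed objective and Gaussian noise, a second method attains the optimal rate of unlimited reuse without knowing the noise covariance.
\end{abstract}

\section{Introduction}

Kernelized bandits model the optimization of an expensive function from noisy evaluations. For a Mat\'ern kernel of smoothness $\nu$ in dimension $d$, independent noise leads to a minimax regret of order $T^{(\nu+d)/(2\nu+d)}$, up to logarithmic factors \cite{scarlett,salgia,li}. Exact evaluations permit polynomially smaller regret \cite{bull,iwazakitakeno}.

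Many applications lie between these cases, because the user controls the randomness. Two inventory policies can be simulated on the same demands, two controllers can face the same disturbances \cite{ng}, and two classifiers can be scored on the same example. The errors at nearby decisions are then strongly correlated. This practice is known as common random numbers \cite{glasserman}, and it has been built into Bayesian optimization \cite{pearce}. To our knowledge, its effect on the optimal regret of kernelized bandits has remained open.

A correlated observation can serve as a control variate if its mean is available. Here the correlated observations are other evaluations of the same unknown function, which creates two difficulties. First, their means must be learned too. Second, they incur regret, so they must be placed among the decisions that currently look good, however irregular that set may be. A matching lower bound must also cover a learner that evaluates one seed densely and reconstructs its noise.

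We propose Seed-Corrected Exponential Weights (SC-EW). It corrects each evaluation by nearby evaluations under the same seed, and recovers the subtracted means from rounds spent at coarser spatial scales. Our contributions are the following.

\paragraph{Minimax rates.}
We determine the regret exponent for every dimension, every smoothness of objective and noise, and every number of evaluations per seed. Each order of noise smoothness removes two dimensions, until the regret reaches $\sqrt T$ or the noise-free rate. Exactly $\lceil\min\{\alpha,\nu,d/2\}\rceil+1$ evaluations per seed are needed to match unlimited reuse.

\paragraph{Adversarial objectives.}
The upper bound allows arbitrary sequences of objectives and noise with only two moments. It also yields the minimax regret of noiseless adversarial kernelized bandits with multi-point feedback. For $\nu\ge d/2$, that regret is $\widetilde\Theta(\sqrt T)$ once $m\ge d/2+1$, with no convexity assumption.

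\paragraph{Unknown noise.}
For a fixed objective, we give a method that learns the variance left after each correction. It adapts to the smoothness and size of a Gaussian noise field and to additional independent measurement error.

\section{Related Work}

We discuss common random numbers and kernelized bandits first, followed by multi-point feedback and the multiscale methods that our estimator builds on.

\paragraph{Common random numbers.}
Shared seeds accelerate finite-difference stochastic approximation \cite{lecuyer,kleinman}, which is a local method. For global optimization, Pearce, Poloczek and Branke \cite{pearce} model the deviation of each seed as a Gaussian process and select both the decision and the seed, without deriving regret rates. With finitely many arms, simultaneous queries allow adaptation to the variances of pairwise differences \cite{saad}. Auxiliary feedback has also been used as a control variate in parameterized bandits \cite{verma}. We show that on a continuous domain the variance reduction changes the exponent of the regret.

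\paragraph{Kernelized bandits.}
The lower bound of Scarlett, Bogunovic and Cevher \cite{scarlett} for independent noise is matched up to logarithms by elimination methods \cite{salgia,li}. Bull \cite{bull} obtained the simple regret rate $N^{-\nu/d}$ from $N$ exact evaluations, and Iwazaki and Takeno \cite{iwazakitakeno} treated cumulative regret in that case. Adversarial objectives with one evaluation per round are studied in \cite{chatterji,iwazakiadv}, and we claim no new rate for $m=1$. We use the bump functions of \cite{bull,scarlett} and the local polynomial view of \cite{liu,lee}.

\paragraph{Multi-point feedback.}
Evaluating one loss at several points is well understood for convex Lipschitz losses \cite{agarwal,duchi}. Thune and Seldin \cite{thune} use a second observation to estimate loss differences between arms. The closest result we know is that of Eldowa et al.\ \cite{eldowa}, whose tree-based method gives regret of order $\sqrt T$ for Lipschitz bandits with two-point feedback and $d\le2$. This corresponds to $\nu=\alpha=1$ and $m=2$ in our notation. We cover higher smoothness, noise that is rougher than the objective, and all $m$.

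\paragraph{Multiscale estimation.}
Heinrich and Sindambiwe \cite{heinrich} estimate a parameter-dependent expectation by telescoping interpolants on finer and finer grids. Our estimator uses this idea with a randomly chosen level \cite{rhee}, and is related to algorithmic chaining \cite{chaining}. Fixed grids would spend evaluations on poor decisions. We replace them with barycentric spanners \cite{awerbuch}, removed one after another as in the spanner bundles used for graph sparsification \cite{koutis}.

\section{Problem Setup}

\subsection{Seeded Observations}

Let $\X=[0,1]^d$ and $T\ge2$. Objectives $f_1,\dots,f_T:\X\to\mathbb R$ are fixed in advance. In round $t$ the learner selects $x_{t,1},\dots,x_{t,m}\in\X$ and observes
\[
F_t(x_{t,i})=f_t(x_{t,i})+W_t(x_{t,i}),\qquad i=1,\dots,m.
\]
The centered random field $W_t$ represents the seed of that round. It is independent of the past and of the learner's randomization. The problem is \emph{stochastic} if $f_t=f$ for all $t$ and the fields are identically distributed. Sections~\ref{sec:lower} and~\ref{sec:unknown} also add an independent $\mathcal N(0,\omega^2)$ measurement error to each evaluation. Elsewhere $\omega=0$.

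\subsection{Budgets and Regret}

The cumulative regret charges every evaluation:
\[
R_T:=\max_{x\in\X}\sum_{t=1}^Tf_t(x)-\E\sum_{t=1}^T\frac1m\sum_{i=1}^mf_t(x_{t,i}).
\]
For the stochastic problem we also consider a more permissive \emph{sequential protocol}. The learner makes $N$ evaluations, one at a time, and chooses both the point and the seed adaptively. Each seed may be used at most $m\in\mathbb N\cup\{\infty\}$ times. The learner then recommends a point $\widehat x$, with simple regret
\[
S_N:=\max_{x\in\X}f(x)-\E f(\widehat x).
\]
The round protocol is a special case with $N=mT$, and recommending a uniformly random evaluated point gives $S_N=R_T/T$. Lower bounds on $S_N$ therefore also bound cumulative regret.

\subsection{Standing Assumptions}

We view a random field $G$ as a map from $\X$ to $L^2(\P)$, with norm $\|\cdot\|$. Deterministic functions are a special case. Derivatives carry the operator norm induced by $\|\cdot\|_\infty$ on $\mathbb R^d$.

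For $\beta>0$ and $q=\lceil\beta\rceil-1$, call $G$ \emph{$(\beta,L)$-regular} if it is $q$ times continuously differentiable, $\|\nabla^iG(x)\|\le L$ for all $x$ and $0\le i\le q$, and
\[
\|\nabla^qG(x)-\nabla^qG(y)\|\le Lh^{\beta-q}\sqrt{\log(e/h)}
\quad\text{whenever }\|x-y\|_\infty\le h\le1.
\]
For $\beta=0$ we require only $\|G(x)\|\le L$.

\begin{assumption}[Objective regularity]\label{as:f}
Every $f_t$ is $(\nu,B)$-regular, where $\nu,B>0$.
\end{assumption}

\begin{assumption}[Noise regularity]\label{as:w}
Every $W_t$ is $(\alpha,\sigma)$-regular, where $\alpha,\sigma\ge0$.
\end{assumption}

Assumption~\ref{as:w} concerns second moments, so sample paths may jump. For example, let $F_t(x)$ indicate whether classifier $x$ is correct on a random example. If classifiers at distance $h$ disagree with probability $O(h)$, the assumption holds with $\alpha=1/2$.

Let $k_\beta$ be the Mat\'ern kernel, with spectral density proportional to $(1+|\xi|^2)^{-\beta-d/2}$, and let $\|\cdot\|_{k_\beta}$ be the norm of its reproducing kernel Hilbert space (RKHS) on $\X$.

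\begin{lemma}[Mat\'ern regularity]\label{lem:matern}
For $\beta>0$ there is a constant $C=C(\beta,d)$ such that every function with $\|f\|_{k_\beta}\le1$, and every centered field with covariance $k_\beta$, is $(\beta,C)$-regular.
\end{lemma}

Throughout, we write
\begin{equation}\label{eq:a}
a:=\min\{\alpha,\nu,d/2,m-1\},\qquad s:=\lceil a\rceil\le m-1.
\end{equation}
The symbols $\widetilde O$ and $\widetilde\Theta$ hide logarithms of the horizon and constants that depend on $d,\nu,\alpha,B$ and, in the round protocol, $m$.

\section{Method}

\subsection{Seed Correction}

Let $P_y^bG$ be the Taylor polynomial of $G$ at $y$ of degree $\lceil b\rceil-1$, with $P_y^0G:=0$. The value $P_y^aF_t(z)$ is a natural control variate for $F_t(z)$. It depends only on derivatives along the line from $y$ to $z$, so $s$ evaluations near $y$ approximate it.

For $a>0$, fix $\tau\in(0,1]$ such that
\begin{equation}\label{eq:tau}
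s^{1+a}\,\tau^{a+1-s}\sqrt{\log(e/\tau)}\le1/T.
\end{equation}
Since $0<a+1-s\le1$, such a $\tau$ exists and satisfies $s\tau\le1/T$. The corrected outcome is
\begin{equation}\label{eq:corr}
\widetilde G(y,z):=G(z)-\sum_{i=0}^{s-1}w_i\,G\big(y+i\tau(z-y)\big),
\qquad
w_i:=\prod_{\substack{0\le l<s\\ l\ne i}}\frac{1-l\tau}{(i-l)\tau}.
\end{equation}
It equals $G(z)$ when $s=0$ and $G(z)-G(y)$ when $s=1$.

\begin{lemma}[Corrected outcome]\label{lem:corr}
Let $G$ be $(a,L)$-regular and $\|y-z\|_\infty\le h\le1$. Then
\begin{align*}
\big\|\widetilde G(y,z)-G(z)+P_y^aG(z)\big\|&\le T^{-1}Lh^a\sqrt{\log(e/h)},\\
\|\widetilde G(y,z)\|&\le2Lh^a\sqrt{\log(e/h)}.
\end{align*}
\end{lemma}

The correction reduces the noise to order $h^a$, but it shifts the mean by an unknown polynomial in $z$. We next construct linear combinations in which this shift cancels.

\subsection{Balanced Spanners}

Let $\phi(x)\in\mathbb R^D$ list the monomials of total degree less than $\lceil\nu\rceil$. We work with finite sets of \emph{atoms}, which are labeled copies of points of $\X$. A set $Z$ \emph{spans} a set $A$ if the vectors $\phi(z)$, $z\in Z$, are linearly independent and every $u\in A$ satisfies
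\[
\phi(u)=\sum_{z\in Z}\lambda_Z(u,z)\phi(z),\qquad|\lambda_Z(u,z)|\le1.
\]
We set $\lambda_Z(u,z):=0$ for $z\notin Z$. Every nonempty $A$ contains such a spanner, with $1\le|Z|\le D$ \cite{awerbuch}. Indeed, a basis of maximum volume among the vectors $\phi(u)$ works by Cramer's rule.

A single spanner would place all evaluations on a few atoms, which may be poor decisions. The following lemma spreads them out.

\begin{lemma}[Balanced spanners]\label{lem:span}
Every nonempty finite set $A$ of atoms has a partition into at most $1+\log_2|A|$ layers, with a random set $Z_\cL\subseteq A$ for each layer $\cL$, such that $Z_\cL$ always spans $\cL$ and
\[
\sum_{\cL}|\cL|\;\P(z\in Z_\cL)\le2D\qquad\text{for every }z\in A.
\]
\end{lemma}

\subsection{Multiscale Estimate}\label{sec:estimate}

A cube of level $j$ is a dyadic subcube of $\X$ with side $2^{-j}$. Set
\[
J:=\Big\lceil\frac{\log_2T}{2\nu+d-2a}\Big\rceil,\qquad
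J_0:=\Big\lceil\frac{\log_2T}{\min\{\nu,1\}}\Big\rceil,\qquad
\ell:=J_0+1.
\]
Then $J\le J_0$, because $a\le\nu$. Let $\cG$ be the set of centers of the cubes of level $J_0$.

The algorithm maintains a positive distribution $p_t$ on $\cG$. In round $t$ it places $\lceil T|\cG|p_t(x)\rceil$ atoms at each $x\in\cG$, giving $n\le(T+1)|\cG|$ atoms in all. It applies Lemma~\ref{lem:span} to the atoms in every cube of level $j\le J$. Each cube has at most $H:=1+\log_2(2T|\cG|)$ layers. Let $\cL_j(u)$ be the layer of atom $u$ at level $j$, and define the classes
\[
\cC_0(u):=\cL_0(u),\qquad \cC_j(u):=\cL_j(u)\cap\cL_{j-1}(u)\quad(j\ge1).
\]

A \emph{probe} consists of three steps.
\begin{enumerate}
\item Draw a level $j\in\{0,\dots,J\}$ and an atom $u_0$, uniformly and independently.
\item Draw $Z$ from the spanner distribution of $\cL_j(u_0)$ and, independently, $Z'$ from that of $\cL_{j-1}(u_0)$. For $j=0$ put $Z':=\emptyset$. Let $y$ be the first atom of $U:=Z\cup Z'$ in a fixed order, and draw $z$ uniformly from $U$.
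\item Observe $Y:=\widetilde F_t(y,z)$ if $j\ge1$, and $Y:=F_t(z)$ if $j=0$. Any unused evaluations repeat $z$.
\end{enumerate}
Each evaluation is \emph{anchored} at an atom: those in the sum in \eqref{eq:corr} at $y$, and the others at $z$. Let $\pi(u)$ be the expected fraction of a probe's evaluations anchored at $u$. Lemma~\ref{lem:span} gives $\pi(u)\le\P(u\in U)\le4D/n$.

The algorithm probes with probability $\theta:=1/(4D)$. Otherwise it makes all $m$ evaluations at one atom, drawn from the probability distribution $(1/n-\theta\pi)/(1-\theta)$, and this atom is their anchor. Overall, the anchor of a uniformly chosen evaluation is \emph{exactly uniform} on the atoms.

After a probe, each atom $u\in\cC_j(u_0)$ receives the estimate
\begin{equation}\label{eq:est}
\widehat f_t(u):=\frac{(J+1)\,n\,|U|}{\theta\,|\cC_j(u)|}\;c_u(z)\,Y,
\qquad c_u:=\lambda_Z(u,\cdot)-\lambda_{Z'}(u,\cdot).
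\end{equation}
In all other cases $\widehat f_t(u):=0$. We also define
\begin{equation}\label{eq:v}
v_t(u):=\kappa\sum_{j=0}^J4^{-aj}\frac n{|\cC_j(u)|},
\qquad\kappa:=4^{a+4}D^3\ell^2(B+\sigma)^2.
\end{equation}
For $x\in\cG$, let $\widehat f_t(x)$ and $v_t(x)$ be the averages over the atoms at $x$.

\subsection{Weight Update}

Set
\[
V:=2\kappa H^2\ell\,2^{(d-2a)J},\qquad
\eta:=\min\Big\{\frac1B,\sqrt{\frac{\log|\cG|}{TV}}\Big\}.
\]
Let $\operatorname{clip}$ denote projection onto $[-1/\eta,1/\eta]$. We clip the estimate and add a bonus in the manner of Exp3.P \cite{auer}:
\begin{equation}\label{eq:score}
g_t(x):=\begin{cases}
\operatorname{clip}\big(\widehat f_t(x)\big)+\eta v_t(x),&\text{if }\eta v_t(x)\le B,\\
B,&\text{otherwise.}
\end{cases}
\end{equation}
Algorithm~\ref{alg} collects the steps.

\begin{algorithm}[ht]
\caption{Seed-Corrected Exponential Weights (SC-EW)}\label{alg}
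\textbf{Input:} horizon $T$, evaluations per seed $m$, and parameters $\nu,B,\alpha,\sigma$.\\
\textbf{Initialize:} $p_1$ is uniform on $\cG$.
\begin{algorithmic}[1]
\FOR{$t=1,\dots,T$}
\STATE \textbf{Design}
\STATE Form the atoms from $p_t$, their layers at each level, and $\pi$
\STATE \textbf{Evaluation}
\STATE With probability $\theta$, run a probe
\STATE Otherwise, evaluate an atom drawn from $(1/n-\theta\pi)/(1-\theta)$
\STATE \textbf{Weight update}
\STATE Compute $g_t$ from \eqref{eq:est}--\eqref{eq:score} and set $p_{t+1}(x)\propto p_t(x)e^{\eta g_t(x)}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Theoretical Analysis}

We bound the error of the estimate and the regret of SC-EW, and then prove a matching lower bound. All proofs are in Appendix~\ref{app}.

\subsection{Estimation Error}

Let $\E_t$ denote expectation given the history before round $t$.

\begin{lemma}[Bias and second moment]\label{lem:est}
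Under Assumptions~\ref{as:f} and~\ref{as:w}, every $x\in\cG$ satisfies
\[
|\E_t\widehat f_t(x)-f_t(x)|\le\Delta:=(D+1)B\sqrt\ell\,2^{-\nu J}+2DB\ell^{3/2}/T
\]
and $\E_t\widehat f_t(x)^2\le v_t(x)$. Moreover, $\sum_xp_t(x)v_t(x)\le V$.
\end{lemma}

Importance weighting at level $j$ costs a factor of about $2^{dj}$ in variance, and the correction returns a factor $2^{-2aj}$. Their product is the source of the effective dimension $d-2a$.

\subsection{Cumulative Regret}

\begin{theorem}[Upper bound]\label{thm:upper}
Under Assumptions~\ref{as:f} and~\ref{as:w}, SC-EW satisfies
\[
R_T\le C\,(B+\sigma)\,T^{\frac{\nu+d-2a}{2\nu+d-2a}}\log^3T,
\]
where $C$ depends only on $d$ and $\nu$.
\end{theorem}

The next subsection shows that the exponent cannot be improved, even for a fixed objective and a known noise law.

\subsection{Lower Bound}\label{sec:lower}

For $\sigma,\omega\in[0,1]$, define
\begin{equation}\label{eq:rate}
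\varepsilon_N:=N^{-\frac\nu d}+\Big(\frac{\sigma^2}N\Big)^{\frac\nu{2\nu+d-2a}}+\Big(\frac{\omega^2}N\Big)^{\frac\nu{2\nu+d}}.
\end{equation}

\begin{theorem}[Lower bound]\label{thm:lower}
Let $\alpha,\nu>0$, $\sigma,\omega\in[0,1]$ and $m\in\mathbb N\cup\{\infty\}$. Suppose that the seeds generate independent centered Gaussian fields with covariance $\sigma^2k_\alpha$, and that the measurement errors have variance $\omega^2$. For every $N\ge1$ and every policy in the sequential protocol, some $f$ with $\|f\|_{k_\nu}\le1$ has
\[
S_N\ge c\,\varepsilon_N,
\]
where $c>0$ depends only on $d,\nu,\alpha$.
\end{theorem}

The proof hides a bump in one of many cubes. The information from a seed, summed over all bump locations, is the squared Frobenius norm of a matrix whose rank is at most the number of evaluations of that seed. This accounts for every pattern of reuse at once.

\subsection{Unknown Noise}\label{sec:unknown}

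SC-EW takes $\alpha$ and $\sigma$ as inputs. For $s\ge2$, its large coefficients $w_i$ would also amplify measurement error. In the stochastic problem, both limitations disappear with a larger constant number of evaluations per seed.

\begin{theorem}[Adaptation]\label{thm:adapt}
Consider the stochastic problem under Assumptions~\ref{as:f} and~\ref{as:w}, with Gaussian fields, $\sigma,\omega\in[0,1]$ and $m\ge D+1$. There is a policy that uses no knowledge of $\alpha$, $\sigma$, $\omega$ or the covariance, and satisfies
\[
R_T=\widetilde O(1+T\varepsilon_T).
\]
\end{theorem}

The policy eliminates poor decisions in phases and samples each corrected outcome according to its estimated variance. By Theorem~\ref{thm:lower}, all three terms of \eqref{eq:rate} are necessary.

\subsection{Minimax Rates}

\begin{corollary}[Common random numbers]\label{cor:crn}
Let the objectives range over the unit ball of $\|\cdot\|_{k_\nu}$, and let the fields be Gaussian with covariance $k_\alpha$. For all $d\ge1$, $\nu,\alpha>0$ and $m\in\mathbb N$, the minimax cumulative regret is
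\begin{equation}\label{eq:minimax}
\widetilde\Theta\Big(T^{\frac{\nu+d-2a}{2\nu+d-2a}}\Big),
\end{equation}
both for a fixed objective and for arbitrary sequences. In the sequential protocol with $m\in\mathbb N\cup\{\infty\}$, the minimax simple regret is $\widetilde\Theta(N^{-\nu/(2\nu+d-2a)})$.
\end{corollary}

The exponent in \eqref{eq:minimax} is strictly decreasing in $a$. It therefore equals the exponent of unlimited reuse if and only if $m\ge\lceil\min\{\alpha,\nu,d/2\}\rceil+1$. Table~\ref{tab} gives an example.

\begin{table}[ht]
\centering
\caption{\textbf{Regret exponents for a Mat\'ern-$5/2$ objective with $d=4$.}}\label{tab}
\begin{tabular}{lccc}
\toprule
Noise smoothness & $m=1$ & $m=2$ & $m\ge3$\\
\midrule
$\alpha=1/2$ & $13/18$ & $11/16$ & $11/16$\\
$\alpha=3/2$ & $13/18$ & $9/14$ & $7/12$\\
$\alpha=5/2$ & $13/18$ & $9/14$ & $1/2$\\
\bottomrule
\end{tabular}
\end{table}

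\begin{corollary}[Noiseless multi-point feedback]\label{cor:adv}
Let $W_t=0$, and let $f_1,\dots,f_T$ be arbitrary functions with $\|f_t\|_{k_\nu}\le1$. For every $m\in\mathbb N$, the minimax regret is \eqref{eq:minimax} with $a=\min\{\nu,d/2,m-1\}$.
\end{corollary}

\section{Conclusion}

We determine the minimax regret of Mat\'ern bandits with common random numbers up to logarithmic factors. Reusing seeds replaces the dimension $d$ by $d-2\min\{\alpha,\nu,d/2,m-1\}$, for both fixed and adversarial objectives. A constant number of evaluations per seed achieves the full gain.

Our constants can grow exponentially with the dimension, and we have not optimized the logarithms or tested the methods numerically. Adaptation to unknown noise under adversarial objectives also remains open.

\appendix
\section{Proofs for Theoretical Analysis}\label{app}

\subsection{Proof Setup}

A $(\beta,L)$-regular field is $(b,L)$-regular for every $0\le b\le\beta$. This is immediate if $b=0$ or $\lceil b\rceil=\lceil\beta\rceil$, and otherwise follows from the mean value inequality. In particular, $F_t$ is $(a,B+\sigma)$-regular. Taylor's formula with integral remainder gives
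\begin{equation}\label{eq:taylor}
\|G(x)-P_y^bG(x)\|\le Lh^b\sqrt{\log(e/h)},\qquad\|x-y\|_\infty\le h\le1.
\end{equation}

Suppose that $Z$ spans $\{u\}$ and that both lie in a cube of level $j\le J_0$. The weights $\lambda_Z(u,\cdot)$ reproduce polynomials of degree less than $\lceil\nu\rceil$, and $\log(e2^j)\le\ell$. Subtracting $P_u^bG$ and applying \eqref{eq:taylor} shows that, for $(b,L)$-regular $G$ with $b\le\nu$,
\begin{equation}\label{eq:interp}
\Big\|G(u)-\sum_{z\in Z}\lambda_Z(u,z)G(z)\Big\|\le(D+1)L\sqrt\ell\,2^{-bj}.
\end{equation}
By \eqref{eq:taylor} with $b=\min\{\nu,1\}$, restricting the comparator in $R_T$ to $\cG$ changes the regret by at most $B\sqrt\ell$.

\begin{proof}[Proof of Lemma~\ref{lem:matern}]
Let $\mu$ be the spectral measure of $k_\beta$, and let $\Phi(x):=e^{i\langle x,\cdot\rangle}\in L^2(\mu)$, so that $\langle\Phi(x),\Phi(y)\rangle=k_\beta(x,y)$. A function in the unit ball of the RKHS is the image of $\Phi$ under a linear functional of norm at most one. A centered field with covariance $k_\beta$ is an isometric image of $\Phi$. It therefore suffices to verify the bounds for $\Phi$.

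Let $q=\lceil\beta\rceil-1$. Since $q<\beta$, we have $\int|\xi|^{2q}d\mu<\infty$, so $\Phi$ has bounded continuous derivatives up to order $q$. For $\|x-y\|_\infty\le h\le1$,
\[
\|\nabla^q\Phi(x)-\nabla^q\Phi(y)\|^2
\le C\int|\xi|^{2q}\min\{1,h^2|\xi|^2\}\,d\mu(\xi)
\le C'h^{2(\beta-q)}\log(e/h).
\]
The last step splits the integral at $|\xi|=1/h$ and uses $0<\beta-q\le1$.
\end{proof}

\subsection{Correction and Spanners}

\begin{proof}[Proof of Lemma~\ref{lem:corr}]
The case $a=0$ is immediate. For $a>0$, the $w_i$ are the Lagrange weights for extrapolating from $0,\tau,\dots,(s-1)\tau$ to $1$. They are exact for polynomials of degree less than $s$, and $|w_i|\le\tau^{1-s}$. With $\rho:=G-P_y^aG$, it follows that
\[
\widetilde G(y,z)=\rho(z)-\sum_{i=0}^{s-1}w_i\,\rho\big(y+i\tau(z-y)\big).
\]
Apply \eqref{eq:taylor} at scale $s\tau h$, and use $\log(e/(s\tau h))\le\log(e/\tau)\log(e/h)$. The sum has norm at most
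\[
s\,\tau^{1-s}L(s\tau h)^a\sqrt{\log(e/\tau)\log(e/h)}\le T^{-1}Lh^a\sqrt{\log(e/h)}
\]
by \eqref{eq:tau}. This proves the first claim. Bounding $\rho(z)$ by \eqref{eq:taylor} gives the second.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:span}]
For $i=1,2,\dots$, choose a spanner $Z_i$ of $A\setminus(Z_1\cup\dots\cup Z_{i-1})$ inside that set, until no atom remains. The sets $Z_i$ partition $A$, and $Z_i$ spans $Z_{i'}$ whenever $i\le i'$.

For $q\ge0$, let layer $q$ be the union of the $Z_i$ with $2^q\le i<2^{q+1}$. At most $1+\log_2|A|$ layers are nonempty. For a nonempty layer $q$, let its random set be $Z_i$, with $i$ uniform among the integers in $(2^{q-1},2^q]$. Each of these sets spans the layer.

An atom $z$ lies in exactly one $Z_i$, and $i$ lies in exactly one interval $(2^{q-1},2^q]$. Only layer $q$ can therefore select $z$. It has at most $2^qD$ atoms and selects $z$ with probability at most $2^{1-q}$.
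\end{proof}

\subsection{Estimation Error}

\begin{proof}[Proof of Lemma~\ref{lem:est}]
By Jensen's inequality, it suffices to prove the first two claims for an atom $u$. Let $A_j$ be the event that the round is a probe at level $j$ with $u_0\in\cC_j(u)$. Given the past,
\[
\P(A_j)=\frac{\theta\,|\cC_j(u)|}{(J+1)n}.
\]
On $A_j$ we have $\widehat f_t(u)=|U|c_u(z)Y/\P(A_j)$, and $Z,Z'$ follow the spanner distributions of $\cL_j(u),\cL_{j-1}(u)$.

\emph{Bias.} Define $I_j:=\E\sum_z\lambda_Z(u,z)f_t(z)$, with $Z$ drawn for the layer $\cL_j(u)$. The event $A_0$ contributes $I_0$ to $\E_t\widehat f_t(u)$. For $j\ge1$, averaging over $z$ and over the centered field shows that $A_j$ contributes
\[
\E_{Z,Z'}\sum_{z\in U}c_u(z)\widetilde f_t(y,z).
\]
By Lemma~\ref{lem:corr}, $\widetilde f_t(y,z)$ is within $B\sqrt\ell/T$ of $f_t(z)-P_y^af_t(z)$. The atom $y$ does not depend on $z$. Also,
\[
\sum_{z\in U}c_u(z)\phi(z)=\phi(u)-\phi(u)=0,\qquad\sum_{z\in U}|c_u(z)|\le2D.
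\]
Since $a\le\nu$, the polynomial $P_y^af_t$ cancels. The contribution is thus within $2DB\sqrt\ell/T$ of $I_j-I_{j-1}$. Summing over $j$ gives $|\E_t\widehat f_t(u)-I_J|\le2DB\ell^{3/2}/T$. Finally, \eqref{eq:interp} gives $|I_J-f_t(u)|\le(D+1)B\sqrt\ell\,2^{-\nu J}$.

\emph{Second moment.} For $j\ge1$, the set $U$ lies in one cube of level $j-1$. Given the learner's draws, Lemma~\ref{lem:corr} yields
\[
\E Y^2\le4(B+\sigma)^2\,4^{a(1-j)}\ell,
\]
and this also holds for $j=0$. Since $|U|\,|c_u(z)|\le4D$ and $J+1\le\ell$,
\[
\E_t\widehat f_t(u)^2\le\sum_{j=0}^J\frac{64D^2(B+\sigma)^24^{a(1-j)}\ell}{\P(A_j)}\le v_t(u).
\]

\emph{Average.} The sum $\sum_u1/|\cC_j(u)|$ counts the classes at level $j$, so it is at most $2^{dj}H^2$. The fraction of atoms located at $x$ satisfies
\begin{equation}\label{eq:atoms}
\overline p_t(x)\ge\frac T{T+1}\,p_t(x).
\end{equation}
Using $2a\le d$, we conclude that
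\[
\sum_xp_t(x)v_t(x)\le\frac2n\sum_uv_t(u)\le2\kappa H^2\sum_{j=0}^J2^{(d-2a)j}\le V.\qedhere
\]
\end{proof}

\subsection{Cumulative Regret}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Clipping changes a number $w$ by at most $\eta w^2$. When $\eta v_t(x)\le B$, Lemma~\ref{lem:est} therefore gives
\begin{equation}\label{eq:opt}
f_t(x)-\Delta\le\E_tg_t(x)\le f_t(x)+\Delta+2\eta v_t(x).
\end{equation}
When $\eta v_t(x)>B$, the same bounds follow from $g_t(x)=B$ and $|f_t|\le B$. In both cases $|\eta g_t(x)|\le2$ and $\E_tg_t(x)^2\le2v_t(x)+2B^2$.

Since $e^w\le1+w+2w^2$ for $w\le2$, every $x\in\cG$ satisfies
\[
\eta\sum_tg_t(x)-\log|\cG|\le\sum_t\log\langle p_t,e^{\eta g_t}\rangle
\le\eta\sum_t\langle p_t,g_t\rangle+2\eta^2\sum_t\langle p_t,g_t^2\rangle.
\]
Take expectations, and use \eqref{eq:opt}, $\langle p_t,v_t\rangle\le V$ and $B^2\le V$:
\[
\sum_tf_t(x)-\E\sum_t\langle p_t,f_t\rangle\le\frac{\log|\cG|}\eta+10\eta TV+2T\Delta.
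\]

The anchor of a uniformly chosen evaluation has location distribution $\overline p_t$. By \eqref{eq:atoms}, $|\langle\overline p_t-p_t,f_t\rangle|\le2B/T$. An evaluation differs from its anchor only if $s\ge2$. In that case $\nu>1$, so $f_t$ is $B$-Lipschitz and the two values differ by at most $Bs\tau\le B/T$. Adding the grid error and substituting $\eta$ gives
\[
R_T\le11\sqrt{TV\log|\cG|}+2T\Delta+B\big(\log|\cG|+\sqrt\ell+3\big).
\]
Each of $\ell$, $H$ and $\log|\cG|$ is $O(\log T)$. Hence
\[
R_T\le C(B+\sigma)\Big(\sqrt{T\,2^{(d-2a)J}}+T2^{-\nu J}\Big)\log^3T.
\]
The choice of $J$ makes both terms $O(T^{(\nu+d-2a)/(2\nu+d-2a)})$.
\end{proof}

\subsection{Lower Bound}

\paragraph{Bump functions.}
Fix a smooth $\psi:\mathbb R^d\to[0,1]$ with maximum $1$ and compact support in $(0,1)^d$. For an integer $1/h\ge2$, divide $\X$ into $M=h^{-d}$ cubes, and let $\psi_i$ be the rescaled copy of $\psi$ in cube $i$. For $c\in\mathbb R^M$ with $\|c\|_2=1$, write $\psi_c:=\sum_ic_i\psi_i$.

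The supports are disjoint, so the squared Sobolev norm of $\psi_c$ of any integer order $q\ge0$ is $O(h^{d-2q})$. H\"older's inequality in the Fourier domain extends this bound to real $q\ge0$. The norm $\|\cdot\|_{k_\beta}$ is at most a constant times the Sobolev norm of order $\beta+d/2$ of any extension to $\mathbb R^d$. Thus
\begin{equation}\label{eq:bump}
\|\psi_c\|_{k_\beta}\le C_{\beta,d}\,h^{-\beta}.
\end{equation}
In particular, there is $c_0>0$ such that $\|\epsilon\psi_i\|_{k_\nu}\le1/2$ whenever $0<\epsilon\le c_0h^\nu$.

Let $P_i$ be the law of the history and the recommendation under $f=\epsilon\psi_i$, and let $P_0$ be the law under $f=0$. Let $E_i$ be the event that $\widehat x$ lies in the interior of cube $i$. These events are disjoint, so
\begin{equation}\label{eq:test}
\frac1M\sum_i\TV(P_0,P_i)\le\frac14
\quad\Longrightarrow\quad
\frac1M\sum_iP_i(E_i)\le\frac1M+\frac14\le\frac34.
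\end{equation}
In that case $S_N\ge\epsilon/4$ for some $i$. By the inequalities of Pinsker and Jensen, it suffices that the average of $\KL(P_0\|P_i)$ be at most $1/8$.

\begin{lemma}[Information under seed reuse]\label{lem:info}
In the setting of Theorem~\ref{thm:lower} with $\omega=0$ and $\sigma>0$, let $b:=\min\{\alpha,m-1\}$. Then
\[
\frac1M\sum_{i=1}^M\KL(P_0\|P_i)\le C_{\alpha,d}\,\frac{N\epsilon^2h^{d-2b}}{\sigma^2}.
\]
\end{lemma}

\begin{proof}
For a finite set $S\subset\X$, let $\mathbf K_S$ be the covariance matrix of the field on $S$. It is nonsingular. Define $\|g\|_S^2:=g(S)^\top\mathbf K_S^{-1}g(S)$. This is the least squared norm, in the RKHS of the noise covariance, of a function that agrees with $g$ on $S$.

Suppose that a seed has been evaluated on $S$ and is next evaluated at $x\notin S$. Given the history, the observation is Gaussian with a variance $w$ that does not depend on $f$. Its conditional means under $f=g$ and $f=0$ differ by
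\[
e=g(x)-\mathbf k_S(x)^\top\mathbf K_S^{-1}g(S),
\]
where $\mathbf k_S(x)$ lists the covariances between $x$ and $S$. The Schur complement formula gives $e^2/w=\|g\|_{S\cup\{x\}}^2-\|g\|_S^2$. Repeating a point of $S$ reveals nothing. The chain rule now yields
\begin{equation}\label{eq:kl}
\KL(P_0\|P_i)=\frac{\epsilon^2}2\,\E_0\sum_{\text{seeds }\zeta}\|\psi_i\|_{S_\zeta}^2,
\end{equation}
where $S_\zeta$ is the final set of points evaluated under seed $\zeta$.

The matrix with columns $\mathbf K_S^{-1/2}\psi_i(S)$ has rank at most $|S|$. Comparing its Frobenius and operator norms gives
\begin{equation}\label{eq:rank}
\sum_i\|\psi_i\|_S^2\le|S|\sup_{\|c\|_2=1}\|\psi_c\|_S^2.
\end{equation}
By \eqref{eq:bump}, $\|\psi_c\|_S\le Ch^{-\alpha}/\sigma$.

If $m-1<\alpha$, we use Kergin interpolation instead \cite{kergin,micchelli}. For $g\in C^{m-1}(\mathbb R^d)$ and points $x_0,\dots,x_{m-1}$, not necessarily distinct, the polynomial
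\[
x\mapsto\sum_{q=0}^{m-1}\int_{\Sigma_q}\nabla^qg\Big(\sum_{l=0}^qt_lx_l\Big)[x-x_0,\dots,x-x_{q-1}]\,dt
\]
agrees with $g$ at all of these points. Here $\Sigma_q$ is the standard $q$-simplex, with volume $1/q!$. Take $g=\psi_c$ and the at most $m$ points of $S$. The derivatives of $\psi_c$ up to order $m-1$ are $O(h^{-(m-1)})$, and hence so are the coefficients of the polynomial. Polynomials of degree less than $m$ form a finite-dimensional subspace of the RKHS on $\X$, as multiplication by a smooth cutoff shows. Therefore $\|\psi_c\|_S\le Ch^{-(m-1)}/\sigma$.

Insert these bounds into \eqref{eq:rank} and \eqref{eq:kl}, and use $\sum_\zeta|S_\zeta|\le N$ and $M=h^{-d}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
It suffices to treat each nonzero term of \eqref{eq:rate} separately. A learner can simulate either source of noise, so a lower bound proved without one source remains valid with it.

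\emph{First term.} Remove all noise. The runs under $P_0$ and $P_i$ agree until an interior point of cube $i$ is evaluated. The average total variation distance is therefore at most $N/M$. Take $1/h=\lceil(4N)^{1/d}\rceil$ and $\epsilon=c_0h^\nu$, and apply \eqref{eq:test}.

\emph{Second term.} Remove the measurement error. If $a=\min\{\alpha,m-1\}$, take
\[
1/h=1+\big\lfloor(N/\sigma^2)^{1/(2\nu+d-2a)}\big\rfloor,\qquad\epsilon=c_1h^\nu.
\]
If $a=d/2$, take $h=1/2$ and $\epsilon=c_1\sigma/\sqrt N$. In both cases $\epsilon$ has the order of the second term. For a small constant $c_1$ we have $\epsilon\le c_0h^\nu$, and Lemma~\ref{lem:info} bounds the average divergence by $1/8$. In the remaining case $a=\nu$, the second term is at most the first.

\emph{Third term.} Remove the field. Since $\sum_i\psi_i(x)^2\le1$, the average divergence is at most $N\epsilon^2h^d/(2\omega^2)$. Take $1/h=1+\lfloor(N/\omega^2)^{1/(2\nu+d)}\rfloor$ and $\epsilon=c_1h^\nu$.
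\end{proof}

\subsection{Unknown Noise}

\begin{proof}[Proof of Theorem~\ref{thm:adapt}]
Since $m-1\ge D\ge\nu$, we have $a=\min\{\alpha,\nu,d/2\}$.

\emph{Estimating one mean.} We use two-stage sampling \cite{stein} to estimate a Gaussian mean within $e$ when the variance $w$ is unknown. Put $\Lambda:=3\log T$. Compute the sample variance $\widehat w$ of $1+\lceil32\Lambda\rceil$ draws, and then average $1+\lceil4\widehat w\Lambda/e^2\rceil$ fresh draws. The bound $\P(|\chi_q^2/q-1|>1/2)\le2\exp(-q/32)$ gives $w/2\le\widehat w\le3w/2$, except with probability $2T^{-3}$. On this event the average is within $e$ of the mean, except with probability $2T^{-3}$, and the number of draws is $O(\Lambda(1+w/e^2))$.

At most $T$ estimates are started before the horizon. The event that any of them fails contributes $O(B)$ to the regret, so we assume that all succeed.

\emph{The policy.} Start with $A_0:=\cG$, and run phases $q=0,\dots,J_0$ until the horizon is reached. Put $\delta_q:=(D+1)B\sqrt\ell\,2^{-\nu q}$. In phase $q$, for each cube $Q$ of level at most $q$ that meets $A_q$, choose a spanner $Z_Q\subseteq A_q\cap Q$ of $A_q\cap Q$. Let $Q'$ be the parent of $Q$. For each $z\in Z_Q$, estimate the mean $\mu_{Q,z}$ of
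\begin{equation}\label{eq:surplus}
F_t(z)-\sum_{y\in Z_{Q'}}\lambda_{Z_{Q'}}(z,y)F_t(y)
\end{equation}
within $\delta_q/(D\ell)$. The sum is empty at level $0$. One draw takes one round, and all its evaluations lie in $A_q$. Unused evaluations repeat $z$.

For $x\in A_q\cap Q$, uniqueness of the coefficients gives $\sum_z\lambda_{Z_Q}(x,z)\lambda_{Z_{Q'}}(z,y)=\lambda_{Z_{Q'}}(x,y)$. If $Q_j$ is the cube of level $j$ containing $x$, the following sum therefore telescopes:
\[
\sum_{j=0}^q\sum_{z\in Z_{Q_j}}\lambda_{Z_{Q_j}}(x,z)\,\mu_{Q_j,z}
=\sum_{z\in Z_{Q_q}}\lambda_{Z_{Q_q}}(x,z)f(z).
\]
Define $\widehat f(x)$ by inserting the estimated means on the left. By \eqref{eq:interp}, $|\widehat f-f|\le2\delta_q$ on $A_q$. Set
\[
A_{q+1}:=\Big\{x\in A_q:\widehat f(x)\ge\max_{A_q}\widehat f-4\delta_q\Big\}.
\]
The best grid point survives, and every survivor is within $8\delta_q$ of it in value. If phase $J_0$ ends, the policy plays any survivor in all remaining rounds. These rounds and the grid error together cost $\widetilde O(1)$.

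\emph{Regret.} By \eqref{eq:interp}, an observation of \eqref{eq:surplus} at level $j$, including measurement error, has variance at most $(D+1)^2\sigma^2\ell\,4^{a(1-j)}+(D+1)\omega^2$. Level $j$ has at most $D2^{dj}$ means. Phase $q$ therefore lasts
\[
\widetilde O\big(2^{qd}+\sigma^22^{q(2\nu+d-2a)}+\omega^22^{q(2\nu+d)}\big)
\]
rounds, each with regret $\widetilde O(2^{-\nu q})$. Let
\[
h_*:=\max\big\{T^{-1/d},\ (\sigma^2/T)^{1/(2\nu+d-2a)},\ (\omega^2/T)^{1/(2\nu+d)}\big\}.
\]
The phases with $2^{-q}<h_*$ cost $\widetilde O(Th_*^\nu)$ in total. Up to logarithmic factors, each other phase costs
\[
2^{q(d-\nu)}+\sigma^22^{q(\nu+d-2a)}+\omega^22^{q(\nu+d)}\le1+3Th_*^\nu.
\]
There are at most $\ell$ phases, and $h_*^\nu\le\varepsilon_T$.
\end{proof}

\subsection{Minimax Rates}

\begin{proof}[Proof of Corollary~\ref{cor:crn}]
Lemma~\ref{lem:matern} and Theorem~\ref{thm:upper} give the cumulative upper bound. In the sequential protocol, run SC-EW for $\lfloor N/(s+1)\rfloor$ rounds with $s+1\le m$ evaluations per seed, and recommend a uniformly random evaluated point. Replacing $m$ by $s+1$ does not change $a$. Both lower bounds follow from Theorem~\ref{thm:lower} with $\sigma=1$ and $\omega=0$.
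\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:adv}]
The upper bound is Theorem~\ref{thm:upper} with $\alpha=\nu$ and $\sigma=0$. If $a=\nu$, the lower bound is the first term of Theorem~\ref{thm:lower}.

Suppose that $a\in\{m-1,d/2\}$. Let $G_1,\dots,G_T$ be independent polynomials of degree less than $m$, with independent $\mathcal N(0,\sigma^2)$ coefficients. A product of at most $m-1$ affine functions separates a point from $m-1$ others, so the covariance matrix of $G_t$ on at most $m$ distinct points is nonsingular. The Kergin argument then proves Lemma~\ref{lem:info} for this noise, with $b=m-1$ and a constant that depends on $m$ and $d$. Let $N=mT$, let $\widehat x$ be a uniformly random evaluated point, and choose $h$ and $\epsilon$ as for the second term of Theorem~\ref{thm:lower}. By \eqref{eq:test}, some $i$ has $P_i(E_i)\le3/4$.

Put $G_t':=G_t\mathbf 1\{\|G_t\|_{k_\nu}\le1/2\}$ and $\sigma:=c_2/\sqrt{\log T}$. For a small constant $c_2$, the Gaussian tail bound gives $G_t'=G_t$ for all $t$ with probability at least $7/8$. The functions $f_t:=\epsilon\psi_i+G_t'$ lie in the unit ball, and against them $E_i$ has probability at most $7/8$.

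Each $G_t'$ is centered by symmetry and is independent of the points chosen in round $t$. Comparing with a maximizer of $\psi_i$, the regret averaged over this random sequence is at least
\[
\frac{T\epsilon}8\ge\frac c{\sqrt{\log T}}\;T^{\frac{\nu+d-2a}{2\nu+d-2a}}.
\]
Some deterministic sequence therefore has at least this regret.
\end{proof}

\end{document}
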